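# A Short Convergence Proof of HSVI for zs-POSGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuristic search value iteration (HSVI) tightens an upper and a lower bound along optimistic trajectories. Delage, Buffet and Dibangoye carried it over to general finite-horizon zero-sum partially observable stochastic games (zs-POSGs). Their main theorem says that the solver stops in finite time with an $\epsilon$-approximation of the value, and their analysis rests on concavity, convexity and Lipschitz properties of optimal value functions. We give a self-contained proof that never uses the optimal value of a subgame. Each bound is guaranteed by a stored strategy, and termination follows from one inequality between two trajectories and the pigeonhole principle. The proof allows any positive radius parameter and bounds the number of trajectories. Like the original proof, it uses an end-of-trajectory update that is missing from the printed pseudocode. We show that the theorem is false without this update.

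## 1 Introduction

In a zs-POSG, two players with opposite interests act on a hidden state, each seeing only private observations. The task is to approximate the value of the game within $\epsilon$, together with strategies that guarantee it. Classical methods work on the game tree, by linear programming [8] or regret minimization [9].

Another line of work starts from HSVI for POMDPs [3]. Horák et al. extended it to one-sided games and to games with public observations [4, 5]. Delage, Buffet and Dibangoye [1] reached general zs-POSGs with their algorithm zs-OMG-HSVI, whose finite-time convergence is their Theorem 3. They derive the bounds from the concavity–convexity theorem of Wiggers et al. [6] and from Lipschitz properties of optimal values and best-response vectors. They then follow [5] and show, depth by depth, that visited points exclude balls of radius $\rho$ from further exploration. The later version [2] keeps these approximations and adds a minimax theorem and a Bellman equation for subgames. More recent guarantees [10, 11] concern other algorithms, and we know of no shorter proof for this one.

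We analyze zs-OMG-HSVI as a cutting-plane method. First, we record two elementary facts about *fixed* strategies (Sec. 2). Second, we check that the stored functions are tight, valid and uniformly Lipschitz (Sec. 3). Third, we show that when a trajectory nearly repeats an earlier one, its gap at depth $t$ is at most about $\gamma$ times the earlier gap at depth $t+1$ (Sec. 4). At most $H+1$ similar trajectories therefore carry a small final gap back to the root.

The algorithm, and the idea of attaching strategies to its stored vectors, are from [1]. The termination argument follows a pattern known for Kelley's method [12] and dual dynamic programming. Its closest relative is Lan's propagation of "saturated" points in one-player convex problems [13, Prop. 2], which measures errors against the true value function. Related convergence results exist for minimax dynamic programs [14] and the double oracle algorithm [15].

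## 2 Background

*Note:* We describe upper bounds. Lower bounds, written with underlines, are obtained by exchanging the players and reversing signs.

A zs-POSG has finite sets of states, actions $\mathcal A^i$ and observations $\mathcal Z^i$ ($i=1,2$), a transition and observation kernel, and an initial belief. Its rewards lie in $[r_{\min},r_{\max}]$, its horizon $H\ge1$ is finite, and its discount is $\gamma\in[0,1]$. Player 1 maximizes the expected discounted return and player 2 minimizes it.

Private histories at depth $t$ form the sets $\Theta^i_t=(\mathcal A^i\times\mathcal Z^i)^t$. We write $h$ for those of player 1 and $g$ for those of player 2. A *decision rule*, $\alpha$ for player 1 and $\beta$ for player 2, maps histories to distributions over actions. An action $a$ also denotes the rule that always plays $a$. A *behavioral strategy* is a sequence of decision rules, and a *strategy* is a privately drawn finite mixture of behavioral strategies. The game has a value $V^*$, which each player can guarantee with a behavioral strategy [17].

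### 2.1 Occupancy States

The law of the state given a joint history $(h,g)$ does not depend on the strategies, because action probabilities cancel in Bayes' rule. Fix it arbitrarily for impossible histories. Averaging over it gives rewards $r(h,g,a,b)\in[r_{\min},r_{\max}]$ and observation probabilities $p(y,z\mid h,g,a,b)$. The game is thus a controlled Markov chain on joint histories.

An *occupancy state* [7] is a distribution $\sigma$ on $\Theta^1_t\times\Theta^2_t$. There is only one at depth 0, denoted $\sigma_0$. The expected reward and the next occupancy state are

$$r(\sigma,\alpha,\beta)=\sum_{h,g,a,b}\sigma(h,g)\,\alpha(a|h)\,\beta(b|g)\,r(h,g,a,b),$$

$$T(\sigma,\alpha,\beta)(hay,gbz)=\sigma(h,g)\,\alpha(a|h)\,\beta(b|g)\,p(y,z\mid h,g,a,b).$$

View $\sigma$ as a matrix with rows indexed by $h$. Let $\sigma^m(h)$ be the mass of row $h$, and let $\sigma_h$ be $\sigma$ conditioned on that row. If the mass is zero, $\sigma_h$ is any distribution supported on the row. The family $(\sigma_h)_h$ is the *conditional term* of $\sigma$.

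### 2.2 Values of Fixed Strategies

Let $V_t(\sigma,\pi,\psi)$ be the expected discounted return from depth $t$ when the chain starts in $\sigma$ and the players follow $\pi$ and $\psi$. Then $V_H=0$, and conditioning on the first step gives

$$V_t\big(\sigma,(\alpha,\pi'),(\beta,\psi')\big)=r(\sigma,\alpha,\beta)+\gamma V_{t+1}\big(T(\sigma,\alpha,\beta),\pi',\psi'\big).\tag{1}$$

Put $\ell_t=\sum_{i=0}^{H-t-1}\gamma^i$. Fix constants $\lambda_t\ge\frac12\ell_t(r_{\max}-r_{\min})$, with $\lambda_H=0$. The map $V_t(\cdot,\pi,\psi)$ is linear, with coefficients in $[\ell_tr_{\min},\ell_tr_{\max}]$. Since $\sigma-\sigma'$ has total mass zero, we may subtract the midpoint of this interval from every coefficient (as in [16, Lemma 3.5]) to get

$$V_t(\sigma,\pi,\psi)\le V_t(\sigma',\pi,\psi)+\lambda_t\|\sigma-\sigma'\|_1.\tag{2}$$

## 3 Approximations and Their Properties

Sections 3.1 and 3.2 restate the objects of [1]. Section 3.3 gives the three facts we need about them.

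### 3.1 Bounding Approximations

An upper *surface* of depth $t$ is a pair $u=\langle c,\nu\rangle$. Its *anchor* $c=(c_h)_h$ is a conditional term, and $\nu$ is a vector indexed by $h$. It defines the function

$$u(\sigma)=\sum_h\sigma^m(h)\,\nu(h)+\lambda_t\Big\|\sigma-\sum_h\sigma^m(h)\,c_h\Big\|_1.\tag{3}$$

We say that $u$ is *anchored at* $\sigma$ if $c_h=\sigma_h$ for all $h$. The norm term then vanishes at $\sigma$. Surfaces of depth $H$ are zero.

An upper *cut* of depth $t$ is a pair $w=\langle\beta,u'\rangle$, with $u'$ a surface of depth $t+1$. It defines

$$w(\sigma,\alpha)=r(\sigma,\alpha,\beta)+\gamma\,u'\big(T(\sigma,\alpha,\beta)\big).\tag{4}$$

In [1], the anchor of $u'$ is recomputed from $\beta$ and the preceding conditional term. We simply store it.

For each $t<H$, the algorithm keeps a finite bag of surfaces and a finite bag of cuts. These give

$$\overline V_t(\sigma)=\min_{u\in\overline{bagV}_t}u(\sigma),\qquad \overline W_t(\sigma,\alpha)=\min_{w\in\overline{bagW}_t}w(\sigma,\alpha).$$

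### 3.2 Related Operators

Surfaces are created in three ways. Each surface $u$ comes with a strategy $\psi_u$ for player 2.

**Initialization.** The bag $\overline{bagV}_t$ starts with one surface $u$. Its strategy $\psi_u$ is uniform play, and $\nu(h)=\max_\pi V_t(c_h,\pi,\psi_u)$. Any anchor will do; in [1] it is the one induced by a best response to uniform play. The bag $\overline{bagW}_t$ starts with one cut, made of the uniform rule and the initial surface of depth $t+1$.

**Backup at $\sigma$.** For a distribution $\delta$ on $\overline{bagW}_t$, let

$$\nu_\delta(h)=\max_a\sum_w\delta(w)\,w(\sigma_h,a).\tag{5}$$

Choose $\delta$ minimizing $\sum_h\sigma^m(h)\nu_\delta(h)$. This is the dual linear program of [1], written with one value variable per history; the matrix there has entries $\sigma^m(h)\,w(\sigma_h,a)$. The *backup* is the surface anchored at $\sigma$ with vector $\nu_\delta$. Its strategy draws $\langle\beta,u'\rangle$ from $\delta$, plays $\beta$, and continues with $\psi_{u'}$.

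**Copy at $\sigma$.** Let $\tilde u$ attain the minimum in $\overline V_t(\sigma)$. The *copy* is the surface anchored at $\sigma$ with $\nu(h)=\tilde u(\sigma_h)$. Its strategy is $\psi_{\tilde u}$. Copies are used inside cuts and are never added to $\overline{bagV}_t$.

### 3.3 Properties

**Lemma 1** (Tightness; proof in App. A.1). *Every surface $u$ and cut $w$ satisfy*

$$u(\sigma)=\sum_h\sigma^m(h)\,u(\sigma_h),\qquad w(\sigma,\alpha)=\sum_{h,a}\sigma^m(h)\,\alpha(a|h)\,w(\sigma_h,a).\tag{6}$$

*Evaluated at $\sigma$, the copy at $\sigma$ equals $\overline V_t(\sigma)$, and the backup at $\sigma$ equals $\max_\alpha\overline W_t(\sigma,\alpha)$.*

**Lemma 2** (Validity; proof in App. A.2). *Every surface $u$ created at depth $t$ satisfies $V_t(\sigma,\pi,\psi_u)\le u(\sigma)$ for all $\sigma$ and $\pi$.*

A *profile* $x=(\alpha_t,\beta_t)_{t<H}$ is a point of $[0,1]^D$, where $D=\sum_{t<H}\sum_i|\Theta^i_t|\,|\mathcal A^i|$. Let $\sigma_t(x)$ be the occupancy state it induces at depth $t$.

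**Lemma 3** (Uniform Lipschitz bound; proof in App. A.3). *There is $L>0$, depending only on the game and on $(\lambda_t)$, with the following property. For every upper cut $\overline w$ and lower cut $\underline w$ created at depth $t$, the maps $x\mapsto\overline w(\sigma_t(x),\alpha_t)$ and $x\mapsto\underline w(\sigma_t(x),\beta_t)$ are $L$-Lipschitz on profiles for $\|\cdot\|_\infty$.*

## 4 HSVI for zs-POSGs

### 4.1 Algorithm

Given $\epsilon>0$ and $\rho>0$, put

$$\epsilon_t=\epsilon-2\rho\sum_{i=0}^{t-1}\gamma^i\lambda_i .$$

The threshold of [1] is $thr(t)=\gamma^{-t}\epsilon_t$. We multiply the stopping test by $\gamma^t$, so that it also makes sense for $\gamma=0$ (with $0^0=1$).

> **Algorithm 1: zs-OMG-HSVI**
>
> Initialize the bags. While $\overline V_0(\sigma_0)-\underline V_0(\sigma_0)>\epsilon$, call Explore$(\sigma_0,0)$.
>
> **Explore**$(\sigma,t)$:
> 1. If $t=H$, return the two zero surfaces.
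> 2. If $\gamma^t\big(\overline V_t(\sigma)-\underline V_t(\sigma)\big)\le\epsilon_t$, return the upper and lower copies at $\sigma$.
> 3. If $t<H-1$, pick $\alpha\in\arg\max\overline W_t(\sigma,\cdot)$ and $\beta\in\arg\min\underline W_t(\sigma,\cdot)$. Otherwise pick a saddle point $(\alpha,\beta)$ of $r(\sigma,\cdot,\cdot)$.
> 4. Let $(\overline u',\underline u')=$ Explore$(T(\sigma,\alpha,\beta),t+1)$.
> 5. Add $\langle\beta,\overline u'\rangle$ to $\overline{bagW}_t$ and $\langle\alpha,\underline u'\rangle$ to $\underline{bagW}_t$.
> 6. Compute the upper and lower backups at $\sigma$, add them to $\overline{bagV}_t$ and $\underline{bagV}_t$, and return them.

A call from the root is a *trial*. By (6), the selections in line 3 are linear programs, so a trial solves at most $4H$ linear programs.

**The last transition.** When a trial stops at line 2, the calling level still records its cuts. The proof in [1] requires this: the first lemma of its App. D.2.1 adds the last decision rules to the bags, with vectors whose values at the final occupancy state are $\overline V$ and $\underline V$. The copies supply such vectors. The printed pseudocode of [1] omits this insertion and, read literally, can loop forever (App. B).

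### 4.2 Finite-Time Convergence

**Theorem** ([1, Theorem 3]). *For all $\epsilon>0$ and $\rho>0$, and however ties are broken, zs-OMG-HSVI stops after finitely many trials, with*

$$\underline V_0(\sigma_0)\le V^*\le\overline V_0(\sigma_0)\le\underline V_0(\sigma_0)+\epsilon .$$

*Proof.* Let $\pi^*$ be optimal for player 1. By Lemma 2, every $u\in\overline{bagV}_0$ satisfies $V^*\le V_0(\sigma_0,\pi^*,\psi_u)\le u(\sigma_0)$. The lower bound is symmetric, so only termination remains.

If $\lambda_0=0$, the rewards are constant, the initial bounds agree at $\sigma_0$, and no trial is run. Otherwise let $\kappa=\min(\epsilon,2\rho\lambda_0)>0$.

The *length* $n\in\{1,\dots,H\}$ of a trial is the depth of its deepest call. Suppose that trial $k$ visits $\sigma^k_t$, selects $(\alpha^k_t,\beta^k_t)$, and returns $(\overline u^k_t,\underline u^k_t)$ from depth $t$. Complete its rules to a profile $x^k$ with uniform rules, and define its gaps

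$$G^k_t=\overline u^k_t(\sigma^k_t)-\underline u^k_t(\sigma^k_t),\qquad 0\le t\le n.$$

*The final gap.* If $n=H$, then $G^k_n=0$. If $n<H$, then line 2 and Lemma 1 give $\gamma^nG^k_n\le\epsilon_n\le\epsilon-2\rho\lambda_0$. In both cases,

$$\gamma^nG^k_n\le\epsilon-\kappa.\tag{7}$$

*Comparing two trials.* Let $j<k$ be trials of length $n$, and let $t<n$. Trial $j$ stored the cut $w=\langle\beta^j_t,\overline u^j_{t+1}\rangle$. Write $(\sigma,\alpha,\beta)=(\sigma^k_t,\alpha^k_t,\beta^k_t)$. We claim that

$$\overline u^k_t(\sigma)\le w(\sigma,\alpha).$$

By Lemma 1, the left side is $\max\overline W_t(\sigma,\cdot)$ after line 5 of trial $k$.

- If $t<H-1$, this is at most the maximum before line 5. That maximum was attained at $\alpha$, with $w$ already in the bag.
- If $t=H-1$, the new cut bounds it by $\max r(\sigma,\cdot,\beta)=r(\sigma,\alpha,\beta)\le r(\sigma,\alpha,\beta^j_t)=w(\sigma,\alpha)$.

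This proves the claim. Now use Lemma 3 to move the argument of $w$ from trial $k$ to trial $j$:

$$\overline u^k_t(\sigma^k_t)\le r(\sigma^j_t,\alpha^j_t,\beta^j_t)+\gamma\,\overline u^j_{t+1}(\sigma^j_{t+1})+L\|x^k-x^j\|_\infty .$$

The symmetric inequality for $\underline u^k_t$ has the same reward term. Subtracting it gives

$$G^k_t\le\gamma\,G^j_{t+1}+2L\|x^k-x^j\|_\infty.\tag{8}$$

*Pigeonhole.* Divide $[0,1]^D$ into finitely many cubes of side at most $\kappa/(2HL)$. If the algorithm never stops, then for some $n$ there are trials $k_0>k_1>\dots>k_n$ of length $n$ whose profiles lie in one cube. Apply (8) to the pair $k_{t+1}<k_t$ for $t=0,\dots,n-1$, and then (7):

$$G^{k_0}_0\le\gamma^nG^{k_n}_n+n\,\frac{\kappa}{H}\le\epsilon .$$

Trial $k_0$ stores its two root surfaces, so it ends with $\overline V_0(\sigma_0)-\underline V_0(\sigma_0)\le\epsilon$. The algorithm then stops, a contradiction. ∎

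The same argument counts the trials. Apart from the last trial, each cube holds at most $n$ trials of length $n$. Their total number is therefore at most

$$1+\frac{H(H+1)}2\left\lceil\frac{2HL}{\kappa}\right\rceil^{D}.$$

### 4.3 Execution

On exit, take the surfaces attaining $\overline V_0(\sigma_0)$ and $\underline V_0(\sigma_0)$. By Lemma 2, the strategy of the first holds player 1 to at most $V^*+\epsilon$. Symmetrically, the strategy of the second guarantees player 1 at least $V^*-\epsilon$. Both guarantees hold in the original zs-POSG against every opponent.

## 5 Discussion

The proof consists of three elementary lemmas and inequality (8). Beyond the existence of $V^*$, which the statement presupposes, its only outside tool is linear programming duality. It dispenses with the following parts of the analysis in [1, 2]:

- the optimal functions $V^*_t$, $Q^*_t$ and $W^{i,*}_t$, with the minimax theorem and Bellman equation for subgames;
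- the concavity–convexity theorem of [6];
- the Lipschitz properties of optimal values and best-response vectors;
- the induction over depths with balls of radius $\rho$, and the computation of an admissible range for $\rho$.

In particular, the ball argument needs the approximations themselves to be $\lambda_t$-Lipschitz, so that errors match the threshold exactly. This is not evident from (3). Here any finite constant suffices, and the threshold enters only through (7).

Two implementation options of [1] are also covered. Pruning dominated surfaces leaves $\overline V_t$ unchanged. On rows of probability zero, $\nu(h)$ may be replaced by any uniformly bounded overestimate of $\max_\pi V_t(c_h,\pi,\psi_u)$. Tightness does not involve these entries, and Lemmas 2 and 3 use only their validity and boundedness.

The bound on the number of trials is exponential in $D$ and is not meant to predict running times. We have not treated the separate remarks of [1] on infinite horizons.

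## A Approximations and Their Properties

### A.1 Proof of Lemma 1

Formula (3) is a sum over rows, and each term is a positively homogeneous function of its row. This gives the first identity in (6).

The matrix $T(\sigma_h,a,\beta)$ is supported on the rows $hay$ with $y\in\mathcal Z^1$. Multiplying these rows by $\sigma^m(h)\alpha(a|h)$ gives the corresponding rows of $T(\sigma,\alpha,\beta)$. The reward splits with the same weights, so homogeneity gives the second identity.

The copy takes at $\sigma$ the value $\sum_h\sigma^m(h)\tilde u(\sigma_h)=\tilde u(\sigma)=\overline V_t(\sigma)$.

For the backup, we use linear programming duality in the following form: a bilinear function on a product of two polytopes has $\max\min=\min\max$. With (6), it yields

$$\max_\alpha\overline W_t(\sigma,\alpha)=\min_\delta\max_\alpha\sum_w\delta(w)\,w(\sigma,\alpha)=\min_\delta\sum_h\sigma^m(h)\,\nu_\delta(h),$$

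since $\alpha(\cdot|h)$ is chosen separately for each $h$. The right side is the value of the backup at $\sigma$. ∎

### A.2 Proof of Lemma 2

By averaging, we may take $\pi$ behavioral. It suffices to show that

$$V_t(c_h,\pi,\psi_u)\le\nu(h)\quad\text{for all }h.\tag{9}$$

Indeed, linearity and (2) with $\sigma'=\sum_h\sigma^m(h)c_h$ then give $V_t(\sigma,\pi,\psi_u)\le u(\sigma)$.

We use induction on the order of creation. Zero surfaces and initial surfaces satisfy (9) by definition. For a copy, (9) is the induction hypothesis for $\tilde u$ at $c_h$. For a backup, write $\pi=(\alpha,\pi')$. By (1), the induction hypothesis, and then (6) and (5),

$$
\begin{aligned}
V_t(c_h,\pi,\psi_u)&=\sum_{w=\langle\beta,u'\rangle}\delta(w)\Big[r(c_h,\alpha,\beta)+\gamma V_{t+1}\big(T(c_h,\alpha,\beta),\pi',\psi_{u'}\big)\Big]\\
&\le\sum_w\delta(w)\,w(c_h,\alpha)\\
&=\sum_a\alpha(a|h)\sum_w\delta(w)\,w(c_h,a)\ \le\ \nu_\delta(h).\qquad\blacksquare
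\end{aligned}
$$

### A.3 Proof of Lemma 3

For a surface $u=\langle c,\nu\rangle$ of depth $t$, put $N(u)=\|\nu\|_\infty+2\lambda_t$. By (3), $|u|\le N(u)$. Also $u$ is $N(u)$-Lipschitz for $\|\cdot\|_1$, because $\|\sigma^m-\sigma'^m\|_1\le\|\sigma-\sigma'\|_1$.

Let $R=\max(|r_{\min}|,|r_{\max}|)$, $B_H=0$, and $B_t=R+\gamma B_{t+1}+4\lambda_t$. We show by backward induction that $N(u)\le B_t$ for every surface created at depth $t$.

- An initial surface has $\|\nu\|_\infty\le\ell_tR\le R+\gamma B_{t+1}$.
- A backup has $\|\nu\|_\infty\le R+\gamma B_{t+1}$, by (4) and (5).
- The entries of a copy are values of a surface of the first two kinds, so $\|\nu\|_\infty\le R+\gamma B_{t+1}+2\lambda_t$.

Finally, $r(\sigma_t(x),\alpha_t,\beta)$ and $T(\sigma_t(x),\alpha_t,\beta)$ are polynomial in $(x,\beta)$, which lies in a unit cube. They are therefore Lipschitz in $x$, from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, with one constant $K>0$ for all $t$ and $\beta$. Take $K$ large enough to serve for lower cuts too. By (4), $L=K(1+\max_tB_t)$ works. ∎

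## B The Update at the Last Transition Is Necessary

Suppose that line 5 is skipped whenever the recursive call stops at line 2, as in the printed pseudocode of [1]. Take $H=2$, $\gamma=1$, and actions $\{1,2\}$ for both players. The first step pays 1 if both play action 1, and 0 otherwise. Each player observes the other's action, and the second step pays nothing.

Each private history determines the other, so the anchors generated by play are point masses on the matching joint history. The initial surfaces of depth 1 therefore vanish at every reachable occupancy state. Since $thr(1)>0$ for the values of $\rho$ allowed in [1], every trial stops at depth 1 and no cut is ever added.

The root bags keep only their uniform cuts, so $\overline W_0(\sigma_0,\alpha)=\alpha(1)/2$ and $\underline W_0(\sigma_0,\beta)=\beta(1)/2$. The bounds at $\sigma_0$ remain $1/2$ and $0$, and the loop never ends when $\epsilon<1/2$.
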